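# Backward-Stable Average-Linkage in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast implementations of average-linkage clustering merge, at each step, a pair of clusters that is only $\gamma$-approximately closest. This controls the individual steps, but it does not say what the final hierarchy is.

Is it at least the exact hierarchy of a slightly different input? Call the factor by which the input distances must be perturbed for this to hold the *backward error*. We show that for every fixed $\gamma>1$ the worst-case backward error is $\Theta(\log n)$ for the sequence of merges and $\Theta(\log\log n)$ for the tree alone. The lower bounds hold on the real line.

We then show that small backward error does not require quadratic time. Given $n$ points in $d$-dimensional Euclidean space, we compute the exact average-linkage hierarchy of an entrywise $(1+\varepsilon)$-perturbation of their distances in time $\widetilde O(nd)+n^{2-\Omega(\varepsilon^2)}$. Backward error $O(\gamma)$ is achievable in time roughly $nd+n^{1+1/\gamma^2}$.

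## 1 Introduction

Average-Linkage is one of the standard ways to organize a data set $P$ of $n$ distinct points into a hierarchy. It starts from singletons and repeatedly merges the two clusters minimizing
$$\mathrm{avg}(A,B)=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}\mathrm{dist}(x,y).$$
Its first merge is a closest pair of points. Hence, under the Strong Exponential Time Hypothesis, it has no truly subquadratic implementation in high dimension [14].

Abboud, Cohen-Addad and Houdrouge [1] got around this barrier by relaxing the merging rule. Call a sequence of $n-1$ merges a *run*, and call the family of clusters it creates its *tree*. A run is *$\gamma$-approximate* if each merged pair is within a factor $\gamma$ of the closest pair available at that time. They compute such a run in subquadratic time for every $\gamma>1$, and they ask whether its tree is close to the exact one [1, Section 1.3].

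Near-ties make the exact tree very sensitive to the input, so closeness of the outputs is a lot to ask. Numerical analysis has a standard substitute for such situations [22]: the output should be exactly right for an input close to the given one.

For a dissimilarity $D$ on $P$ (symmetric, zero on the diagonal and positive elsewhere), define $\mathrm{avg}_D$ as above. A run is *exact for $D$* if each of its merges minimizes $\mathrm{avg}_D$. We say that a run has **backward error** at most $\beta$ if it is exact for some $D$ with
$$\mathrm{dist}(x,y)\le D(x,y)\le\beta\cdot\mathrm{dist}(x,y)\qquad\text{for all }x,y\in P .$$
A tree has backward error at most $\beta$ if some run producing it does.

A run with backward error $\beta$ is clearly $\beta$-approximate. The converse asks for a single perturbation that explains all $n-1$ choices at once. Does such a perturbation exist? If not, can small backward error still be achieved in subquadratic time?

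### 1.1 Our Contribution

The answer to the first question is no, and we determine the size of the gap.

**Theorem 1.1.** *Fix $\gamma>1$. In any $n$-point metric space, every $\gamma$-approximate run has backward error $O(\gamma\log n)$, and its tree has backward error $O(\gamma\log\log n)$. Both bounds are tight up to factors depending only on $\gamma$, even for points on the real line.*

Our main result answers the second question positively. Let $\Delta$ be the ratio of the largest to the smallest distance in $P$. Running times are in the real RAM model, and $\widetilde O$ hides polylogarithmic factors in $n$.

**Theorem 1.2.** *Fix $\varepsilon\in(0,1]$. Given $n$ points in $\mathbb R^d$ under the $L_2$ or $L_1$ norm, with $\Delta\le2^{\sqrt n}$, one can compute with high probability a run of backward error at most $1+\varepsilon$ in time $\widetilde O(nd)+O(n^{2-\Omega(\varepsilon^2)})$.*

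With a larger tolerance, the running time approaches linear.

**Theorem 1.3.** *Fix $\gamma\ge1$. Given $n$ points in $\mathbb R^d$ under the $L_2$ norm, one can compute with high probability a run of backward error $O(\gamma)$ in expected time $\widetilde O(nd+n^{1+1/\gamma^2}\log 2\Delta)$.*

The algorithm of Theorem 1.2 chooses $D$ as it goes. Raising distances between the current clusters never invalidates an earlier merge, so we may round distances upwards to make them easier to handle. The difficulty is that roundings accumulate. A pair of points lives through many merges, and we can afford to round it only a constant number of times.

We round each pair at most twice, once for each endpoint, at the moment that endpoint enters one of a few *heavy* clusters. All other clusters are simulated exactly, using a compressed distance matrix. When the compressed matrix is repeatedly too coarse to identify the next merge, we show that a large group of clusters must be nearly tied. One small raise then collapses the whole group into $O(1/\varepsilon)$ clusters.

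### 1.2 Related Works

Following [1], subquadratic algorithms for approximate Average-Linkage were given for other metrics [18] and through cluster embeddings [16]. Similar relaxations have been used for similarity graphs [10] and for Centroid-Linkage [5]. These works bound the error of each merge separately. To our knowledge, no subquadratic algorithm for high-dimensional Average-Linkage was known to have constant backward error. By Theorem 1.1, this property does not follow from a per-merge guarantee for any fixed $\gamma>1$.

The closest precedent concerns Single-Linkage. An approximate Kruskal or Borůvka tree is an exact minimum spanning tree for perturbed weights, an observation used in [8, 11].

Several of our tools are borrowed.

- The passage to squared Euclidean distances goes back to Schoenberg [20]. Representing a cluster by a point with extra coordinates follows [1, 16].
- Lemma 3.2 is in the spirit of the pseudo-random decompositions of [3, 4]. Its proof combines a perceptron update, sample compression [12], and the powering and grouping technique of [21, 2].
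- Lemma 2.1 is the classical reducibility property [19].
- A logarithmic relation between diameters and average distances in exact runs appears in [15].
- Giving priority to heavy balls, as in Section 4, is familiar from [17].

### 1.3 On Backward Error as a Notion of Approximation

Backward error transfers every robust property of the exact algorithm. Suppose a set is a cluster, or a partition is a level of the hierarchy, under all $\beta$-perturbations of the input. Then it appears in every run of backward error $\beta$, however unstable the rest of the tree may be. If the distances are only known up to a factor $\beta$, such a run is a possible output of exact Average-Linkage on the true data.

For Single-Linkage and Complete-Linkage, the per-merge guarantee already gives this. For each merge, let $m$ be the smallest linkage value available at that time. For Single-Linkage, lower the closest pair of points across the merge to $m$. For Complete-Linkage, cap all pairs across the merge at $m$. A $\gamma$-approximate run then becomes exact, and no distance moves by more than a factor $\gamma$. The gap in Theorem 1.1 comes from averaging.

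As in the stability notion of Bilu and Linial [6], $D$ need not be a metric. Ties play no role: multiplying the distances across the $i$th merge by $1+i\xi$, for tiny $\xi>0$, makes a run the only exact one.

Our results have some limitations. The saving in the exponent of Theorem 1.2 is $\Omega(\varepsilon^2)$, whereas hashing saves $\Omega(\varepsilon)$ for the weaker per-merge guarantee. The constants are large and we make no claim of practicality. We do not treat Ward's method.

## 2 The Backward Error of $\gamma$-Approximate Average-Linkage

### 2.1 Preliminaries

The clusters present at a given moment of a run are called *unmerged*. The *value* of a merge is the average distance between its two parts. We write $A^+$ for the parent of $A$ in the tree, and $m(C)$ for the smallest distance between unmerged clusters just before $C$ is created. Exactness is invariant under scaling, so we may equally require $\mathrm{dist}/\beta\le D\le\mathrm{dist}$.

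**Fact 1.** *The following hold for every run and every dissimilarity.*

*(a) The smallest distance between unmerged clusters never decreases.*

*(b) If $A,B$ are disjoint clusters of the tree and $A^+$ is created no later than $B^+$, then $\mathrm{avg}(A,B)$ is at least the distance from $A$ to its nearest neighbor just before $A^+$ is created. In particular, $\mathrm{avg}(A,B)\ge m(A^+)$.*

Indeed, the distance to a union is a weighted average of the distances to its parts. In (b), $B$ is a union of unmerged clusters at the moment in question.

In a metric space, averaging the triangle inequality gives $\mathrm{avg}(A,C)\le\mathrm{avg}(A,B)+\mathrm{avg}(B,C)$ for all nonempty sets, disjoint or not.

The lemmas of this and later sections are proved in the appendix.

**Lemma 2.1.** *Suppose every merge of a run joins two clusters that are nearest neighbors of each other under $D$. Sort the merges by value, keeping ties in their original order. The result is a run that is exact for $D$.*

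### 2.2 The Upper Bounds

The next lemma constructs perturbations.

**Lemma 2.2.** *Let $\beta\ge1$. Give the merges of a run heights $h(C)\le m(C)$ that are nondecreasing along the run. Suppose that for each merge $C=A\cup B$ there are a number $g\ge0$ and a moment before this merge such that:*

- *all merges made by that moment have height at most $g$;*
- *for all $A'\subseteq A$ and $B'\subseteq B$ unmerged at that moment, the mean of $\max(g,\mathrm{dist}/\beta)$ over $A'\times B'$ is at most $h(C)$.*

*Then the run has backward error at most $\beta$. In particular, this holds if $\mathrm{diam}(C)\le\beta\, m(C)$ for all $C$.*

We combine it with an exponential tail bound for clusters.

**Lemma 2.3.** *In a metric space, let $C$ be a cluster built by merges of value at most $u$. For every integer $j\ge0$, at most $2^{-j}|C|$ points $x\in C$ have $\mathrm{avg}(x,C)>3ju$.*

Diameters therefore exceed merge values by at most a logarithmic factor, which gives the bound for runs. For trees we are free to reorder the merges. Delaying large clusters slightly gives each doubling of size a relative slack of order $1/\log n$. This slack absorbs the part of the tail beyond $j\approx\log\log n$.

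### 2.3 The Lower Bounds

Choose an integer $W\ge3$ and $\zeta\in(0,1/3]$ with $\frac W{W-1}+\zeta\le\gamma(1-\zeta)$. A *chain* of length $N$ consists of sets $S_j\subset[j,j+\zeta]$ for $0\le j\le N$, with sizes such that $C_j=S_0\cup\dots\cup S_j$ has $W^j$ points. Run exact Average-Linkage until each $S_j$ is a cluster. Then merge $C_{j-1}$ with $S_j$ for $j=1,\dots,N$.

**Lemma 2.4.** *These merges are $\gamma$-approximate. Suppose that a run containing them is exact for $D$, where $\mathrm{dist}/\beta\le D\le\mathrm{dist}$. Let $s=\lceil3\beta\rceil+1$ and $h_j=\mathrm{avg}_D(C_{j-1},S_j)$. Then*
$$0<h_1\le\dots\le h_N<2,\qquad h_j\ge h_{j-s}+W^{1-s}\quad\text{for }j>s .$$

So the perturbed merge values must keep growing while staying below $2$. One chain of length $\Theta(\log n)$ gives the bound for trees. Polynomially many chains, processed one after another, give the bound for runs. Appendix A.1 has the details.

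## 3 Average-Linkage with Backward Error $1+\varepsilon$

### 3.1 Preliminaries

Set
$$t=\lceil30/\varepsilon\rceil,\qquad\eta=1/t,\qquad\kappa=1+8\eta,\qquad R=\lceil n^{c_0\eta^2}\rceil,$$
where $c_0>0$ is a small absolute constant. We assume $n$ is large. Constant factors in running times and counts may depend on $\varepsilon$.

**Lemma 3.1.** *In time $\widetilde O(nd)$ one can compute $\varphi:P\to\mathbb R^k$, with $k=O(\eta^{-2}\log n)$, such that with high probability $\rho(x,y)=\|\varphi(x)-\varphi(y)\|_2^2$ satisfies $\mathrm{dist}\le\rho\le(1+\eta)\,\mathrm{dist}$.*

From now on we work with $\rho$. Let $\mu_A$ be the centroid of $\varphi(A)$, and let $\sigma_A^2$ be the mean squared distance of $\varphi(A)$ to $\mu_A$. Both can be updated in time $O(k)$ per merge, and
$$\mathrm{avg}_\rho(A,B)=\|\mu_A-\mu_B\|^2+\sigma_A^2+\sigma_B^2.\tag1$$

Let $y,y',z,z'$ be independent random vectors, with $y'$ distributed as $y$ and $z'$ as $z$. Then $2\mathbb E\|y-z\|^2-\mathbb E\|y-y'\|^2-\mathbb E\|z-z'\|^2=2\|\mathbb Ey-\mathbb Ez\|^2\ge0$. Hence any clusters $Y_1,\dots,Y_t,Z_1,\dots,Z_t$ satisfy
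$$\sum_{i\ne j}\mathrm{avg}_\rho(Y_i,Y_j)+\sum_{i\ne j}\mathrm{avg}_\rho(Z_i,Z_j)\le2\sum_{i,j}\mathrm{avg}_\rho(Y_i,Z_j).\tag2$$

### 3.2 Overview and Main Data Structures

The algorithm maintains $D$ implicitly, starting from $D=\rho$. Each unmerged cluster is *light* or *heavy*, and initially all are light. To *promote* a cluster is to declare it heavy. Light clusters have fewer than $R^2$ points, and the distances among them are unperturbed.

**Classes.** The following lemma compresses the distances among light clusters.

**Lemma 3.2.** *Given at most $n$ disjoint clusters with their values $\mu$ and $\sigma$, one can compute in time $\widetilde O(n^2/R^3)$:*

- *disjoint classes of exactly $R^3$ clusters each, covering all but $O(n^{3/4})$ of the clusters;*
- *for each cluster $Y$ and class $K$, either a flag or an estimate $e(Y,K)$ with*
$$e(Y,K)\le\mathrm{avg}_\rho(Y,X)\le(1+\eta)\,e(Y,K)\qquad\text{for all }X\in K.\tag3$$

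*The pair $(Y,K)$ is flagged whenever $Y\in K$. With high probability there are $\widetilde O(n^2/R^7)$ flags.*

The algorithm works in *epochs* and recomputes the classes at the start of each. A cluster leaves its class when it is merged or promoted, and empty classes are discarded. A light cluster that is in no class is called *loose*.

**Rows.** Each heavy cluster $L$ stores $|L|\cdot\mathrm{avg}_D(L,Z)$ for every other unmerged cluster $Z$. When $Z$ is heavy or loose, this number is stored directly. The numbers for the members of a class are kept in one search tree with a common additive offset.

**The queue.** A priority queue holds two kinds of entries. The *pair entries* have their exact $D$-distance as key. They are:

- all pairs in which each cluster is heavy or loose;
- for each heavy $L$ and class $K$, the pair formed by $L$ and its nearest member of $K$;
- for each light $Y$ and flagged $(Y,K)$, all pairs $(Y,X)$ with $X\in K\setminus\{Y\}$.

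The *class entries* are the unflagged $(Y,K)$ with $Y$ light. They have key $e(Y,K)$.

### 3.3 The Algorithm

Rows and queue are kept up to date throughout. A merge involving a heavy cluster produces a heavy cluster.

1. Start an epoch. Apply Lemma 3.2 to the light clusters, and rebuild the rows and the queue.
2. Repeat until one cluster remains or case (a) has occurred $\lceil n/R\rceil$ times in this epoch. Take an entry of minimum key.
   - **(a) Two light clusters $Y_1,Y_2$.** Merge them into a loose cluster $Y$. Flag $(Y,K)$ if $(Y_1,K)$ or $(Y_2,K)$ is flagged. Otherwise let $e(Y,K)$ be the average of $e(Y_1,K)$ and $e(Y_2,K)$, weighted by size. If $|Y|\ge R^2$, promote $Y$.
   - **(b) Two heavy clusters.** Merge them.
   - **(c) A heavy cluster $L$ and a light cluster $Y$.** For each unflagged $(Y,K)$ and each $X\in K$, implicitly scale $D$ on $Y\times X$ so that $\mathrm{avg}_D(Y,X)=(1+\eta)e(Y,K)$. Merge $L$ and $Y$.
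   - **(d) A class entry $(Y,K)$ with key $e$.** Promote $Y$ and record it as a *witness* of $K$. If $K$ now has $t^2$ witnesses, *seal* $K$ as follows.
     1. Let $U$ be the union of the members of $K$. Multiply $D$ by $\kappa$ on all pairs with exactly one point in $U$.
     2. While two clusters inside $U$ are at distance less than $\kappa e$, merge a closest such pair.
     3. Promote all clusters remaining inside $U$.
3. If several clusters remain, go to step 1. Otherwise sort the merges as in Lemma 2.1 and output them.

Correctness is captured by the following statement.

**Invariant 3.3.** *Between iterations of step 2:*

1. *$D=\rho$ on pairs of points that both lie in light clusters, and (3) holds for all class entries;*
2. *with respect to the current $D$, every merge so far joined two clusters that were then nearest neighbors of each other;*
3. *$\rho\le D\le\kappa^2\rho$.*

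The running time depends on there being few heavy clusters. This is where inequality (2) is used.

**Lemma 3.4.** *Sealing a class promotes fewer than $t$ clusters.*

The proofs and the running time analysis are in Appendices A.2 to A.4.

## 4 Average-Linkage with Backward Error $O(\gamma)$

### 4.1 Preliminaries

We use two known results, each of which succeeds with high probability.

- In time $\widetilde O(nd+n^{1+1/\gamma^2})$ one can build a weighted graph on $P$ with $\widetilde O(n^{1+1/\gamma^2})$ edges whose shortest-path distances are within a factor $O(\gamma)$ of the Euclidean ones [13] (see also [8, Section 4]).
- In a weighted graph, the sizes of all balls $B(x,v)$ of a given radius $v$ can be estimated within any constant factor greater than $1$ in near-linear expected time [7].

Perturbations compose, so it suffices to obtain constant backward error for the shortest-path metric. In this section, $\mathrm{dist}$ denotes that metric, scaled so that the smallest distance is $1$. By Lemma 2.2, it is enough to keep diameters proportional to the smallest average distance.

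### 4.2 The Algorithm

For $v=42,42^2,\dots$, until one cluster remains, perform the following phase.

1. Give each point $x$ a priority that is a power of two between $|B(x,v)|$ and $4|B(x,v)|$.
2. Scan the points by decreasing priority, in random order within each priority. Make a point a *center* if no earlier center is within distance $10v$.
3. Let the *owner* of $x$ be the center within distance $3v$ of $x$, if there is one. Otherwise let it be the earliest center within distance $10v$.
4. Pick a representative point in each cluster. Merge, in any order, the clusters whose representatives have the same owner.

**Invariant 4.1.** *After phase $v$, every cluster has diameter at most $21v$, and any two clusters are at average distance at least $v/40$.*

Appendix A.5 proves the invariant and deduces Theorem 1.3.

## A Missing Proofs and Details

### A.1 Proofs for the backward error of approximate runs

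*Proof of Lemma 2.1.* Let $v(C)$ be the value of the merge creating $C$. At that moment, every other unmerged cluster is at distance at least $v(C)$ from both parts of $C$. The sibling of $C$ is a union of such clusters, so $v(C^+)\ge v(C)$. The sorted sequence is therefore a run.

Let $A,B$ be unmerged just before $C$ is created in the sorted run. Then $v(A^+),v(B^+)\ge v(C)$. Fact 1(b), applied to the original run, gives $\mathrm{avg}_D(A,B)\ge\min(v(A^+),v(B^+))\ge v(C)$. $\square$

*Proof of Lemma 2.2.* Start from $D=\mathrm{dist}/\beta$ and follow the run. Just before each merge $C$, take every pair of unmerged clusters with $\mathrm{avg}_D<h(C)$. Raise its entries, without exceeding $\mathrm{dist}$, until $\mathrm{avg}_D=h(C)$. This is possible because $h(C)\le m(C)$.

As long as all heights so far are at most $g$, every unmerged pair has $\mathrm{avg}_D$ at most its mean of $\max(g,\mathrm{dist}/\beta)$. This holds initially, and both raising and merging preserve it.

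Now fix $C=A\cup B$. At the moment given by the hypothesis, all unmerged pairs $A'\subseteq A$, $B'\subseteq B$ have $\mathrm{avg}_D\le h(C)$. This persists until $C$ is created, since the intervening heights are at most $h(C)$. So $A$ and $B$ are merged at distance exactly $h(C)$, while all other pairs are at distance at least $h(C)$. Later raises do not touch $A\times B$, so the run is exact for the final $D$.

For the last claim, take $h=m$, $g=0$ and the initial moment. $\square$

*Proof of Lemma 2.3.* Each pair of distinct points of $C$ is joined by exactly one merge. Hence every cluster $A\subseteq C$ of the tree has $\mathrm{avg}(A,A)\le u$. If $A\ne C$, it follows that $\mathrm{avg}(A,A^+)\le u$.

We use induction on $j$, the case $j=0$ being trivial. Consider the maximal clusters $A\subseteq C$ with $\mathrm{avg}(A,C)>2u$. They are disjoint, and by Markov's inequality they contain at most $|C|/2$ points in total. By maximality, each satisfies
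$$\mathrm{avg}(A,C)\le\mathrm{avg}(A,A^+)+\mathrm{avg}(A^+,C)\le3u.$$
For $j\ge1$, a point with $\mathrm{avg}(x,C)>3ju$ lies in one such $A$ and has $\mathrm{avg}(x,A)>3(j-1)u$. Apply the inductive hypothesis to each $A$. $\square$

*Proof of the upper bounds in Theorem 1.1.* Let $\ell=\lceil\log_2n\rceil$. By Fact 1(a), all merges inside $C$ have value at most $\gamma m(C)$. Lemma 2.3 with $j=\ell+1$ gives $\mathrm{diam}(C)\le6\gamma(\ell+1)m(C)$. The bound for runs follows from Lemma 2.2.

For the tree, let $m$ keep referring to the original run, and set
$$h(C)=m(C)\cdot\frac{\ell+\lfloor\log_2|C|\rfloor}{2\ell}\le m(C).$$
Since $h(C^+)\ge h(C)$, sorting the merges by $h$, with ties in their original order, gives a run with the same tree. Let $A,B$ be unmerged just before $C$ is created in the new run. By Fact 1(b),
$$\mathrm{avg}(A,B)\ge\min(m(A^+),m(B^+))\ge\min(h(A^+),h(B^+))\ge h(C).$$
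So these heights are admissible in Lemma 2.2 for the new run.

Fix a merge $C=A\cup B$. Put $m=m(C)$, $u=\gamma m$ and $g=h(C)-m/(2\ell)$, so that $g\ge m/2$. Consider the moment when exactly the merges of height at most $g$ have been made, and let $A'\subseteq A$ and $B'\subseteq B$ be unmerged.

The parent $A'^+$ is contained in $C$, has height above $g$, and satisfies $m(A'^+)\le m$. This forces $\lfloor\log_2|A'^+|\rfloor=\lfloor\log_2|C|\rfloor$, so $|A'^+|>|C|/2$. The same holds for $B'^+$. Therefore $\mathrm{avg}(A'^+,B'^+)\le4\,\mathrm{avg}(C,C)\le4u$, and so $\mathrm{avg}(A',B')\le6u$.

For uniform $(x,y)\in A'\times B'$ we have $\mathrm{dist}(x,y)\le\mathrm{avg}(x,A')+6u+\mathrm{avg}(y,B')$. By Lemma 2.3,
$$\Pr[\mathrm{dist}(x,y)>6(j+1)u]\le2^{1-j}.$$
Take $J=\lceil\log_2\ell\rceil+2$ and $\beta=12\gamma(J+1)$, so that $6(J+1)u/\beta=m/2$. Then
$$\mathbb E\Big[\max\Big(0,\frac{\mathrm{dist}(x,y)}\beta-\frac m2\Big)\Big]\le\frac m{2(J+1)}\sum_{j\ge J}2^{1-j}\le\frac m{2\ell}.$$
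The mean of $\max(g,\mathrm{dist}/\beta)$ is thus at most $g+m/(2\ell)=h(C)$, and Lemma 2.2 applies. $\square$

*Proof of Lemma 2.4.* Once the $S_j$ are formed, all distances between clusters are at least $1-\zeta$. A fraction $W^{-i}$ of $C_{j-1}$ lies in $C_{j-1-i}$, so
$$\mathrm{avg}(C_{j-1},S_j)\le\zeta+\sum_{i\ge0}W^{-i}=\zeta+\frac W{W-1}.$$
This is at most $\gamma(1-\zeta)$ and less than $2$. The $h_j$ are nondecreasing by Fact 1(a).

For $j>s$, split $C_{j-1}$ into $C_{j-s}$ and the sets $S_i$ with $j-s<i<j$. By Fact 1(b), $\mathrm{avg}_D(S_i,S_j)\ge h_i\ge h_{j-s}$. The part $C_{j-s}$ has relative size $W^{1-s}$, and
$$\mathrm{avg}_D(C_{j-s},S_j)\ge(s-\zeta)/\beta\ge3>h_{j-s}+1.$$
Averaging gives the claim. $\square$

*Proof of the lower bounds in Theorem 1.1.* In both constructions, we pad to $n$ points with distant isolated points and finish the run with exact merges.

For trees, take one chain of length $N=\lfloor\log_Wn\rfloor$. Lemma 2.4 gives $\lfloor(N-1)/s\rfloor\,W^{1-s}<2$. Hence $s=\Omega(\log N)$, and $\beta=\Omega(\log\log n)$.

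For runs, let $N=\lfloor\frac12\log_W(n/2)\rfloor$ and take $2W^N$ distant translates of the chain of length $N$. Form all the sets $S_j$ first, and then process the chains one after another. If $s<N$, the perturbed merge value grows by at least $W^{-N}$ during each chain. Merge values never decrease in an exact run, so the last chain would reach value $2$, contradicting Lemma 2.4. Hence $s\ge N$, and $\beta=\Omega(\log n)$. $\square$

### A.2 Proofs for the embedding and the classes

*Proof of Lemma 3.1.* For $L_2$ inputs, first apply a Gaussian projection to $O(\eta^{-2}\log n)$ dimensions. By concentration of sums of absolute values of Gaussians, this embeds $P$ into $L_1$ with distortion $1+\eta/3$ with high probability. So assume the norm is $L_1$.

For each coordinate $i$, take an independent $k$-dimensional Brownian motion $G_i$. Sample it at the $n$ values of that coordinate by sorting them and drawing the increments. Let $\varphi(x)=k^{-1/2}\sum_iG_i(x_i)$.

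Then $\|\varphi(x)-\varphi(y)\|^2$ is distributed as $\|x-y\|_1\cdot\chi_k^2/k$. A union bound over pairs gives distortion $1+\eta/3$ with high probability. Rescaling finishes the proof. $\square$

*Proof of Lemma 3.2.* Represent each cluster $X$ by a *query* $a_X=(\mu_X,\sigma_X,0)$ and an *item* $b_X=(\mu_X,0,\sigma_X)$. By (1), $\|a_Y-b_X\|^2=\mathrm{avg}_\rho(Y,X)$. Let $\delta=\eta/100$. Draw $R^7$ queries independently and uniformly, and call them *landmarks*.

**Forming the classes.** For an item $b$, let $o$ be its nearest landmark. Write $\hat x=(x-o)/\|x-o\|$, with $\hat o=0$.

Start from $w=0$. While some landmark $a$ has $|\langle\hat b-w,\hat a\rangle|>\delta$, add $\pm\delta\hat a$ to $w$, using the sign of that inner product. Each update decreases $\|\hat b-w\|^2$ by more than $\delta^2$, so there are at most $\delta^{-2}$ updates.

Let $r$ be $\|b-o\|$ rounded down to a power of $1+\delta$, with $r=0$ if $b=o$. The *type* of $b$ is $(o,w,r)$. Computing all types takes time $\widetilde O(nR^7)$.

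The nonzero values of $\mathrm{avg}_\rho(Y,X)$ lie within a factor $O(\Delta)$ of each other. So the number of types is at most
$$R^7(2R^7+1)^{1/\delta^2}\cdot O(\log2\Delta).$$
For small $c_0$, this is $O(n^{3/4}/R^3)$. Split the items of each type into classes of size $R^3$. This leaves $O(n^{3/4})$ items over.

**Few bad pairs.** Call a query $a$ *bad* for the triple $(b,o,w)$ if
$$\|a-b\|<\|o-b\|\qquad\text{or}\qquad|\langle\hat b-w,\hat a\rangle|>\delta.$$
By construction, no landmark is bad for the triple computed for $b$.

Over all choices of landmarks, at most $n^2(2n+1)^{1/\delta^2}$ triples can arise. If a fixed triple has more than $\tau n$ bad queries, the landmarks miss all of them with probability at most $\exp(-\tau R^7)$. Take $\tau=\Theta(\delta^{-2}R^{-7}\log n)$ and apply a union bound. With high probability, there are $\widetilde O(n^2/R^7)$ pairs $(a,b)$ such that $a$ is bad for the triple of $b$.

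**Flags.** Let $p$ be the least even integer with $2^p\ge R^3$. For a class $K$ of type $(o,w,r)$, fix an item $b_0\in K$ and define the polynomial
$$F_K(a)=\sum_{b\in K}\langle\hat b-w,\;a-o\rangle^p .$$
Flag $(a,K)$ if $\|a-b_0\|<\|o-b_0\|$ or $F_K(a)>(2\delta\|a-o\|)^p$.

If $a$ is bad for no item of $K$, then $F_K(a)\le R^3(\delta\|a-o\|)^p$, and neither condition holds. So the number of flags is at most the number of bad pairs. We also flag each cluster with its own class, which adds at most $n$ flags.

**Estimates.** Suppose $(a,K)$ is unflagged. Put $z=\|a-b_0\|$ and $\lambda=\|a-o\|$. Then $r\le z$ and $\lambda\le2z$. Since $p$ is even, $|\langle\hat b-w,\hat a\rangle|\le2\delta$ for all $b\in K$.

Write $r_b=\|b-o\|\in[r,(1+\delta)r]$. The quantity
$$\|a-b\|^2=\lambda^2+r_b^2-2\lambda r_b\langle\hat b,\hat a\rangle$$
differs from $\lambda^2+r^2-2\lambda r\langle w,\hat a\rangle$, which does not depend on $b$, by at most $3\delta r^2+6\delta\lambda r\le15\delta z^2$. Applying this to $b$ and to $b_0$ gives $\big|\|a-b\|^2-z^2\big|\le0.3\eta z^2$. Thus the estimate $(1-0.3\eta)z^2$ satisfies (3).

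**Evaluating the polynomials.** We have $p=\Theta(c_0\eta^2\log n)$. The number of monomials of degree at most $p$ in $k+2$ variables is therefore at most
$$\big(3(k+2+p)/p\big)^p=n^{O(c_0\eta^2\log(1/(c_0\eta)))}\le n^{0.1}$$
for small $c_0$. So we can expand all the $F_K$, and evaluate all monomials at all queries, in time $\widetilde O(n^{1.1})$.

After padding, the values $F_K(a)$ form the product of an $(n/R^3)\times n^{0.1}$ matrix and an $n^{0.1}\times n$ matrix. An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix can be multiplied in $\widetilde O(N^2)$ operations [9]. We use this $R^3$ times with $N=\lceil n/R^3\rceil$, for a total of $\widetilde O(n^2/R^3)$. $\square$

### A.3 Proof of correctness for Theorem 1.2

*Proof of Invariant 3.3.* All three items hold initially. Every change to $D$ multiplies an entry by a factor in $[1,\kappa]$; in case (c) this follows from (3). An entry $D(x,y)$ changes at most once per iteration, and only in an iteration in which $x$ or $y$ passes from a light cluster to a heavy one. Each point makes this passage at most once. This proves item 3 and the first part of item 1. Inequality (3) is preserved by the weighted averaging in case (a).

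For item 2, note that $D$ is raised only between distinct unmerged clusters. This leaves the values of past merges unchanged and can only increase the distances they were compared with. So it suffices to check each merge when it is made.

Every pair of unmerged clusters is covered by a queue entry whose key is at most their distance. Hence the minimum key is a lower bound on all distances. In cases (a), (b) and (c), the merged pair is therefore a closest pair. The raise in case (c) does not affect that pair.

In case (d), all distances are at least $e$. After the raise, each cluster inside $U$ is at distance at least $\kappa e$ from each cluster outside, and merges inside $U$ preserve this. So a closest pair inside $U$ at distance less than $\kappa e$ consists of mutual nearest neighbors. $\square$

By Lemma 2.1, the output is exact for the final $D$. Moreover,
$$\mathrm{dist}\le D\le(1+\eta)\kappa^2\,\mathrm{dist}\le\exp(17\eta)\,\mathrm{dist}\le(1+\varepsilon)\,\mathrm{dist}.$$

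*Proof of Lemma 3.4.* Let $Y_1,\dots,Y_{t^2}$ be the witnesses of $K$, in order. Let $m_i$ be the smallest $D$-distance between unmerged clusters just before $Y_i$ is promoted, and put $H=m_{t^2}$. Since $D$ only grows, Fact 1(a) gives $0<m_1\le\dots\le m_{t^2}$.

Suppose that sealing leaves $t$ distinct clusters $Z_1,\dots,Z_t$ inside $U$. We bound the three kinds of terms in (2).

- **Two witnesses.** Let $i<j$. Just before $Y_i$ was promoted, $Y_j$ was a union of other light clusters, because points never return to light clusters. So $\mathrm{avg}_\rho(Y_i,Y_j)\ge m_i$.
- **A witness and a remaining cluster.** Classes only shrink, so $Z_j$ is a union of clusters that belonged to $K$ when $Y_i$ was promoted. At that time $e(Y_i,K)$ was the minimum key. So $\mathrm{avg}_\rho(Y_i,Z_j)\le(1+\eta)e(Y_i,K)\le(1+\eta)m_i$.
- **Two remaining clusters.** Since $K$ is nonempty, (3) gives $H\le(1+\eta)e$ for the last key $e$. Inside $U$ we have $D=\rho$. So $\mathrm{avg}_\rho(Z_i,Z_j)\ge\kappa e\ge(1+6\eta)H$ for $i\ne j$, using $\eta\le1/6$.

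Take any $t$ consecutive witnesses, and let $m\le m'$ be the first and last of their values $m_i$. Inequality (2), divided by $t^2$, gives
$$(1-\eta)m+(1-\eta)(1+6\eta)H\le2(1+\eta)m'.$$
Since $m,m'\le H$, it follows that
$$m'-m\ge(1-\eta)(1+6\eta)H-(1+2\eta)m'-\eta m\ge(2\eta-6\eta^2)H\ge\eta H.$$
Summing over $t$ disjoint blocks of consecutive witnesses gives $H-m_1\ge H$. This contradicts $m_1>0$. $\square$

### A.4 Running time analysis for Theorem 1.2

There are at most $R+1$ epochs, and so $O(n/R^2)$ classes in total. By Lemma 3.4, each class causes fewer than $t^2+t$ promotions. The clusters promoted in case (a) are disjoint and have at least $R^2$ points each. The total number $M$ of promotions is therefore $O(n/R^2)$.

In particular, at any time there are $O(n/R)$ heavy clusters, loose clusters and classes altogether. Distances between light clusters are computed from (1) in time $\widetilde O(1)$. We charge each deletion from a search tree or from the queue to the corresponding insertion. Work on flagged classes is counted last.

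**Starting an epoch.** Lemma 3.2 and the class entries cost $\widetilde O(n^2/R^3)$. The pairs of loose clusters cost $\widetilde O(n^{3/2})$. Reading out and rebuilding the rows, with their queue entries, costs $\widetilde O(nM)$. Over all epochs this is $\widetilde O(n^2/R)$.

**Promotions and case (b).** There are at most $2M$ such events. In each we write the new row from scratch, and update the other rows and the queue, in time $\widetilde O(n)$.

**Case (a).** We compute the new cluster's estimates and its distances to loose clusters. In each row we replace two entries by one, and refresh the affected queue entries. This costs $\widetilde O(n/R)$ per merge.

**Case (c).** For an unflagged $(Y,K)$, the row entries of $L$ for the members of $K$ all increase by the same amount $|Y|(1+\eta)e(Y,K)$. This is a single change of offset. Entries for heavy and loose clusters are updated directly, and $Y$ is removed from every row. With the queue updates, this costs $\widetilde O(n/R)$ per merge.

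**Sealing.** Exact Average-Linkage on at most $R^3$ clusters costs $\widetilde O(R^6)$. Collecting and rescaling their entries in the rows costs $\widetilde O(R^3M)$. Over $O(n/R^2)$ classes, this is $\widetilde O(nR^4+nRM)=\widetilde O(n^2/R)$.

**Flags.** Each flagged $(Y,K)$ costs $\widetilde O(R^3)$ when its queue entries are created, and as much again if $Y$ takes part in case (c). A cluster present at the start of an epoch is contained in at most $R^2$ clusters that are light at some point of that epoch. So each original flag is carried by at most $R^2$ clusters. The total cost is
$$(R+1)\cdot R^2\cdot R^3\cdot\widetilde O(n^2/R^7)=\widetilde O(n^2/R).$$

Each call to Lemma 3.2 uses fresh randomness, so its bound on flags holds in all epochs with high probability. Including Lemma 3.1, the running time is $\widetilde O(nd+n^2/R)$. This proves Theorem 1.2. $\square$

### A.5 Correctness and running time for Theorem 1.3

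*Proof of Invariant 4.1.* The singletons satisfy the invariant with $v=1$. At the start of phase $v$, clusters therefore have diameter at most $v/2$.

Let $A$ be a new cluster, formed by the representatives owned by the center $c$. Then $A\subseteq B(c,10.5v)$, which gives the diameter bound. Also $B(c,v)\subseteq A$, because each point of this ball has its representative within $1.5v$ of $c$.

We claim that any $z\in A$ with $\mathrm{avg}(z,A)<v/20$ is within $3.5v$ of $c$. Let $x$ be the representative of the old cluster of $z$. By Markov's inequality, more than $0.9|A|$ points of $A$ lie in $B(z,v/2)\subseteq B(x,v)$.

Suppose $\mathrm{dist}(x,c)>3v$. Then $B(c,v)\subseteq A\setminus B(x,v)$ has fewer than $0.1|A|$ points. Moreover, $c$ is the earliest center within $10v$ of $x$, so it was scanned before $x$. The priorities then give $|B(x,v)|\le4|B(c,v)|<0.4|A|$, a contradiction. Hence $\mathrm{dist}(x,c)\le3v$, and the claim follows.

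Now suppose two new clusters satisfy $\mathrm{avg}(A,A')<v/40$. By the triangle inequality, $\mathrm{avg}(A,A)$ and $\mathrm{avg}(A',A')$ are less than $v/20$. So there are points $z\in A$ and $z'\in A'$ to which the claim applies, and $\mathrm{dist}(z,z')<v/20+v/40+v/20$. The two centers are then less than $8v$ apart. This is impossible, since distinct centers are more than $10v$ apart. $\square$

*Proof of Theorem 1.3.* A cluster $C$ created in phase $v$ has diameter at most $21v$. By Fact 1(a) and the invariant for the previous phase, $m(C)\ge v/(42\cdot40)$. Lemma 2.2 gives constant backward error for the graph metric, and hence backward error $O(\gamma)$ for the Euclidean one.

There are $O(\log(2\gamma\Delta))$ phases. We implement step 2 as in [11, Section 2.1]. Each point keeps its distance to the nearest center so far. From each new center we run Dijkstra's algorithm, visiting only the points whose distance improves. These updates reveal, for each point, both its nearest center and the earliest center within $10v$.

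Fix a point $x$ and a priority. Consider the unscanned points of that priority that would become centers and improve the distance of $x$ if scanned next. This set only shrinks. Each update of $x$ is caused by a uniformly random element of the set, and it eliminates all elements at least as far from $x$. So the set shrinks by at least half in expectation at each update, and $x$ is updated $O(\log n)$ times in expectation per priority.

There are $O(\log n)$ priorities. Each phase therefore takes expected time near-linear in the size of the graph, and the theorem follows. $\square$
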